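# Universality of polyhedral deposit problems and the Baire class of their optimal controls

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which solution sets occur in vector-valued deposit problems with constant load and polyhedral constraints. On the cube of any dimension $m\ge2$, with zero boundary values, we construct one such problem with a single state constraint $x_4\le\theta$. As $\theta$ varies, the first components of its minimizers form any prescribed nonempty closed convex set of 1-Lipschitz functions of the distance to the boundary that vanish on the boundary. With rational data and no state constraints, exactly the effectively closed convex sets occur. Consequently, a strictly feasible rational problem can have a unique optimal control which has no representative of first Baire class, and the existence of such a representative is undecidable. Without strict feasibility, on a triangle, the minimal values in the Baire classes 0, 1 and 2 can be any three non-increasing numbers.

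**Keywords:** control problems with multiple integrals, deposit problems, Baire classes, universality, computability.

## 1. Introduction

### 1.1. Problem formulation

Let $\Omega\subset\mathbb R^m$, $m\ge2$, be a convex polytope. We study the *deposit problem* (P),

$$J(x)=\int_\Omega c\cdot x(t)\,dt\to\text{Min!}\tag{1}$$

for Lipschitz maps $x:\Omega\to\mathbb R^n$ subject to

*state equations and control restrictions*

$$\nabla x(t)=u(t),\qquad u(t)\in U\quad\text{a.e. on }\Omega,\tag{2}$$

*boundary conditions*

$$x(t)=0\quad\text{for }t\in\Gamma,\tag{3}$$

and *state constraints*

$$x(t)\in X\quad\text{for }t\in\Omega.\tag{4}$$

The load $c\in\mathbb R^n$ is constant, $U\subset\mathbb R^{n\times m}$ is a convex polytope, and $X\subset\mathbb R^n$ is a convex polyhedron. Thus finitely many numbers describe the problem. We call it *rational* if they are all rational. For deposit problems and their relation to transportation flows, see Klötzler (1995). Since $U$ is convex and $J$ does not involve $u$, relaxation by Young measures changes neither the feasible states nor their costs.

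We call (P) *standard* if it satisfies:

**(A1)** $\Omega=[-1,1]^m$ and $\Gamma=\partial\Omega$.

**(A2)** $0\in\operatorname{int}U$ and $0\in\operatorname{int}X$.

In a standard problem the zero state is strictly feasible, and a minimizer exists by the Arzelà–Ascoli theorem.

### 1.2. Outline and main results

To obtain Radon measures as multipliers in the maximum principle, Pickenhain and Wagner (1999) restricted the Baire class of the controls.

DEFINITION 1.1 *The class-qualified problem $(\mathrm P)_{\mathcal B^k}$ is* (P) *with the additional requirement that every entry of $\nabla x$ agree a.e. with a function of Baire class $k$.*

For $k\ge2$ this is no restriction. Pickenhain (2002, Theorem 2.1), extending Pickenhain and Wagner (2001), shows that under strict feasibility it does not change the infimum for $k=0,1$ either, and builds a duality theory on this fact. The result covers all standard problems. It does not say whether the minimizers themselves are of first class, or what happens without strict feasibility.

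For $n=1$ and $c\neq0$, the minimizer of a standard problem is the largest or the smallest feasible function, and it is piecewise affine. One might therefore expect polyhedral data to produce at least controls of first class. This leads to our question: *what can the set of minimizers of* (P) *look like?*

Put $d(t)=1-\max_j|t_j|$. Let $\mathcal L$ be the compact convex subset of $C^0[0,1]$ formed by the 1-Lipschitz functions $\psi$ with $\psi(0)=0$.

DEFINITION 1.2 *A standard problem realizes a set $\mathcal C\subset\mathcal L$ if $x\mapsto x_1$ maps its set of minimizers bijectively onto $\{\psi\circ d:\psi\in\mathcal C\}$.*

We prove four results.

1. For each $m\ge2$ there are a fixed rational polytope $U$ and a fixed load such that every nonempty closed convex $\mathcal C\subset\mathcal L$ is realized by a suitable choice of $\theta$ in the single state constraint $x_4\le\theta$ (Theorem 4.1).
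2. Rational standard problems without state constraints realize exactly those nonempty closed convex sets which are cut out by a computable sequence of linear inequalities (Theorem 4.2).
3. For such rational problems, $(\mathrm P)_{\mathcal B^1}$ can fail to have a solution, and its solvability is undecidable. There is also such a problem with no computable minimizer (Theorem 5.1).
4. On a triangle, with one boundary point prescribed and without strict feasibility, the minimal values in the classes $\mathcal B^0,\mathcal B^1,\mathcal B^2$ can be any non-increasing triple (Theorem 5.2).

Only the first component is prescribed, and only as a function of $d$. The number $n$ of components is large, and we make no attempt to reduce it.

Very irregular solutions are known in other settings. Müller and Šverák (2003) obtain nowhere $C^1$ solutions of nonconvex differential inclusions. Gratwick and Preiss (2011) construct a densely non-differentiable minimizer for a Lagrangian which is merely continuous. Our problems are linear programs with finitely many constant coefficients, and we know of no earlier universality or non-attainment result for them.

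The closest models for our statements come from other fields. They are the universality theorems of De Loera and Onn (2006) for transportation polytopes, of Cooper, Král' and Martins (2018) for finitely forcible graphons, and of Hochman (2009) for effective subshifts. See also the preprint arXiv:2612.24922 on linear images of entropy cones. We take the idea of storing an infinite object in one real number from Cooper, Král' and Martins. The simulation of machines by piecewise affine maps is classical, see Koiran, Cosnard and Garzon (1994), and our weighted variables follow the disjunctive formulation of Balas (1985).

The proof has two steps. In Section 2 we make a convex system of inequalities in one variable execute a program. In Section 3 we convert every such system into a constant gradient constraint on the cube. Sections 4 and 5 contain the theorems.

### 1.3. Notations

The unit vectors are $e_j$, and $1_E$ is the indicator function of $E$. We put $Q_k=(2^{-k-1},2^{-k})$ for $k\ge0$ and

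$$(Ig)(s)=\int_0^sg,\qquad (Dg)(s)=g(s/2),\qquad g\in L_\infty(0,1).$$

The triangle $\Delta=\{(\sigma,s):0\le s\le\sigma\le1\}$ has the sides

$$S_1=\{s=0\},\qquad S_2=\{s=\sigma\},\qquad S_3=\{\sigma=1\}.$$

A Lipschitz function is *computable* if an algorithm approximates its values at rational points to any given precision.

DEFINITION 1.3 *A test is a pair $(h,\beta)$. Here $h:[0,1]\to(-1,1)$ is a step function with dyadic rational breakpoints and values which vanishes near $1$, and $\beta\in(-1,1)$ is a dyadic rational. A function $\psi\in\mathcal L$ passes the test if*

$$\Lambda_h(\psi):=\int_0^1h\,\psi'\,ds\le\beta.$$

*A set $\mathcal C\subset\mathcal L$ is effective if it consists of the functions passing all tests of some computable sequence.*

We use two facts about $\mathcal B^1$. By Baire's theorem, a function of first class has a dense set of continuity points. Conversely, a bounded function $f$ which is continuous on an open set $O$ of full measure has a representative of first class, namely the pointwise limit of $f\cdot\min\{1,k\operatorname{dist}(\cdot,\mathbb R^m\setminus O)\}$.

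## 2. Systems of inequalities in one variable

### 2.1. Programs and automata

LEMMA 2.1 *A nonempty closed convex set $\mathcal C\subset\mathcal L$ consists of the functions passing all tests with $\max_{\mathcal C}\Lambda_h<\beta$. In particular, $\mathcal C$ is effective if one can compute from $h$ a sequence of rationals with infimum $\max_{\mathcal C}\Lambda_h$.*

*Proof.* Any $\psi_0\in\mathcal L\setminus\mathcal C$ is strictly separated from $\mathcal C$ by a Radon measure $\nu$. We have $\int\psi\,d\nu=\int h\psi'$ with $h(s)=\nu((s,1])$, and after scaling $|h|\le1/2$. Since $|\Lambda_h-\Lambda_{\tilde h}|\le\|h-\tilde h\|_{L_1}$ on $\mathcal L$, we may replace $h$ by a step function as in Definition 1.3. Now choose a dyadic $\beta$ strictly between $\max_{\mathcal C}\Lambda_h$ and $\Lambda_h(\psi_0)$. Under the last hypothesis, the tests in question can be enumerated. ■

Given $\psi\in\mathcal L$, consider a register $r$ and an accumulator $A$, both initially zero, and the following instructions.

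| No. | Action | No. | Action | No. | Action |
|---|---|---|---|---|---|
| 0 | none | 3 | $r:=(1+r)/2$ | 6 | $A:=A+\psi(r)$ |
| 1 | $r:=0$ | 4 | $A:=0$ | 7 | $A:=A-\psi(r)$ |
| 2 | $r:=r/2$ | 5 | $A:=A/2$ | 8 | check $A\le2r-1$ |

A *program* is a sequence $\omega=(\omega_k)_{k\ge0}$ of instructions. Let $r_k$ and $A_k$ be the contents just before $\omega_k$ is executed. Note that $r_k\in[0,1)$ is a multiple of $2^{-k}$ and does not depend on $\psi$.

We call $\omega$ *proper* if $\omega_0=0$, if $r_k\ne0$ whenever $\omega_k\in\{6,7\}$, and if $|A_k|\le3$ for all $k$ and all $\psi\in\mathcal L$. Let $\mathcal C(\omega)$ be the set of those $\psi\in\mathcal L$ for which every check succeeds.

LEMMA 2.2 *Every nonempty closed convex set $\mathcal C\subset\mathcal L$ equals $\mathcal C(\omega)$ for a proper program $\omega$. If $\mathcal C$ is effective, then $\omega$ can be chosen computable.*

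*Proof.* It suffices to translate each test $(h,\beta)$ into a finite word, and to concatenate the words after an initial 0. Instructions 1–3 load any dyadic number of $[0,1)$ into $r$. Write $h=\sum_{l=1}^L2^{-l}h_l$, where the step functions $h_l$ take values in $\{0,\pm1\}$ and vanish near $1$.

First clear $A$. For $l=L,\dots,1$, add $\Lambda_{h_l}(\psi)$ to $A$ and then halve $A$. The addition is done interval by interval, as a sum of terms $\pm(\psi(r'')-\psi(r'))$, with $\psi(0)=0$ omitted.

Each round starts with $|A|\le1$. The completed intervals contribute at most $1$ in modulus, and so does an unpaired term. Hence $|A|\le3$ during the round, and $|A|\le1$ after halving. At the end $A=\Lambda_h(\psi)$. Load $r=(1+\beta)/2$ and check. ■

An *automaton* consists of finitely many pairwise disjoint closed rational boxes

$$B_j=\prod_{i=1}^w[\underline z_{ji},\overline z_{ji}]\subset[0,1]^w,$$

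which may be degenerate. Each box carries an instruction $\iota(j)$ and a map $T_j(z)=(p_{ji}z_i+q_{ji})_i$ with rational coefficients. We require $T_j$ to act on $z_1$ as $\iota(j)$ acts on $r$.

The automaton *runs $\omega$ from $z^0$* if $z^0_1=0$ and there are indices $j_k$ with

$$z^k\in B_{j_k},\qquad \iota(j_k)=\omega_k,\qquad z^{k+1}=T_{j_k}(z^k)\qquad(k\ge0).$$

In that case $z_1^k=r_k$.

LEMMA 2.3 *(a) Every computable proper program, with some instructions 0 inserted, is run by an automaton from a rational point.*

*(b) There is one automaton with $w=2$ which runs every proper program from a point $(0,\theta)$ with $0<\theta<1/2$. The first box $B_{j_0}$ is the same for all these programs.*

*Proof.* (a) Every computable function is computed by a counter machine, which can be obtained effectively from a Turing machine, see Minsky (1967). Hence some counter machine with print commands prints $\omega$.

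Use one coordinate for $r$ and one for the internal state, coded by distinct rationals. Use one further coordinate for each counter, with the value $l$ coded by $2^{-l}$. Incrementing and decrementing are multiplications by $1/2$ and $2$. A zero test distinguishes the disjoint intervals $\{1\}$ and $[0,1/2]$. Printing steps carry the printed instruction, and all other steps carry 0.

(b) For $j=0,\dots,8$ take $B_j=[0,1]\times[\frac{2j+1}{40},\frac{2j+2}{40}]$ and $\iota(j)=j$. Let $T_j$ send $z_2$ to $40z_2-2j-1$. Then $\theta=\sum_k(2\omega_k+1)40^{-k-1}$ has the required orbit, and $j_0=0$. ■

Inserting instructions 0 affects neither properness nor $\mathcal C(\omega)$.

### 2.2. Profile systems

DEFINITION 2.1 *A profile system for unknowns $g_1,\dots,g_N\in L_\infty(0,1)$ is a finite list of conditions of the following types:*

*(i) $g_i=Ig_j$;*

*(ii) $g_i=Dg_j$;*

*(iii) a rational affine function of the quantities $g_i(\sigma)$, $g_i(s)$, $\sigma g_i(s)$, $\sigma^2g_i(s)$, $1\le i\le N$, is nonnegative for a.e. $(\sigma,s)\in\Delta$.*

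*The list must contain bounds $|g_i|\le M$ for all $i$.*

We freely use expressions such as $I^2g_i$, $Dg_i$ and the constant function $1$, since they can be named as new unknowns which are bounded and uniquely determined. The solution set of a profile system is convex.

LEMMA 2.4 *(a) For every computable proper program $\omega$ there is a profile system whose solutions are mapped bijectively onto $\mathcal C(\omega)$ by $g\mapsto Ig_1$. One of its unknowns always equals $1_{(0,1/2)}$. A solution with $g_1=0$ is continuous on every $Q_k$.*

*(b) There is one profile system, containing the condition $0\le g_2\le1$, with the following property. For every proper program $\omega$ there is $\theta\in(0,1/2)$ such that $g\mapsto Ig_1$ maps the solutions with $g_2=1_{(0,\theta)}$ bijectively onto $\mathcal C(\omega)$.*

*Proof.* Take the automaton of Lemma 2.3 (a) or (b), respectively. The interval $Q_k$ will store step $k$, so that $D$ advances time by one step. Unknowns written without an argument are evaluated at $s$.

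*Step 1: marking the initial interval.* The conditions

$$0\le\chi\le1,\qquad D\chi=1,\qquad I\chi\le\tfrac12\tag{5}$$

have the unique solution $\chi=1_{(0,1/2)}$. Thus $\chi$ vanishes exactly on $Q_0$, up to a null set.

*Step 2: the orbit.* Introduce unknowns $\lambda_j,v_{ji},y_{ji}$, and put $v_i=\sum_jv_{ji}$ and $y_i=\sum_jy_{ji}$. Impose

$$\lambda_j\ge0,\quad\sum_j\lambda_j=1,\quad\lambda_{j_0}\ge1-\chi,\quad\underline z_{ji}\lambda_j\le v_{ji}\le\overline z_{ji}\lambda_j,\quad0\le y_{ji}\le\lambda_j,\tag{6}$$

$$(2\sigma-1)^2\lambda_j-2(2\sigma-1)v_{ji}+y_{ji}\ge0,\tag{7}$$

$$Dv_i=\sum_j(p_{ji}v_{ji}+q_{ji}\lambda_j),\qquad Dy_i=\sum_j(p_{ji}^2y_{ji}+2p_{ji}q_{ji}v_{ji}+q_{ji}^2\lambda_j),\tag{8}$$

$$|v_i-z_i^0|\le\chi,\qquad|y_i-(z_i^0)^2|\le\chi.\tag{9}$$

In case (b), replace (9) for $i=2$ by

$$0\le g_2\le1,\qquad\big|I^2g_2(\sigma)-\sigma v_2+\tfrac12y_2\big|\le\chi.\tag{10}$$

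If $g_2=1_{(0,\theta)}$, then $I^2g_2(\sigma)=\theta\sigma-\theta^2/2$ for $\sigma\ge1/2$. So (10) says that $v_2=\theta$ and $y_2=\theta^2$ on $Q_0$. Elsewhere it follows from (6).

We claim that these conditions have exactly one solution, given by

$$\lambda_j=\delta_{jj_k},\qquad v_{ji}=\lambda_jz_i^k,\qquad y_{ji}=\lambda_j(z_i^k)^2\qquad\text{on }Q_k.\tag{11}$$

These functions satisfy the conditions, since the left side of (7) becomes $\lambda_j(2\sigma-1-z_i^k)^2$.

Conversely, (6) and the initial conditions force (11) on $Q_0$. Suppose (11) holds on $Q_{k-1}$. By (8), $v_i=z_i^k$ and $y_i=(z_i^k)^2$ on $Q_k$. For a.e. $s\in Q_k$, condition (7) and the inequality $s<1/2$ show that the polynomials

$$P_{ji}(\tau)=\lambda_j\tau^2-2v_{ji}\tau+y_{ji}$$

are nonnegative on $[0,1]$. Their sum over $j$ is $(\tau-z_i^k)^2$, so each of them vanishes at $z_i^k$.

If $\lambda_j>0$, the unique global minimum point $v_{ji}/\lambda_j$ of $P_{ji}$ lies in $[\underline z_{ji},\overline z_{ji}]\subset[0,1]$. It must therefore equal $z_i^k$. This holds for every $i$, so $z^k\in B_j$. The boxes are disjoint, hence $j=j_k$, and (11) follows on $Q_k$.

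In particular, $\mu_\iota:=\sum_{j:\,\iota(j)=\iota}\lambda_j$ is the indicator of the union of those $Q_k$ for which $\omega_k=\iota$.

*Step 3: reading $\psi$.* Put $\psi=Ig_1$, $F=I^2g_1$ and $\mu=\mu_6+\mu_7$. For new unknowns $a,b$ impose

$$|g_1|\le1,\qquad|a|\le\mu,\qquad|b|\le\mu,$$

$$|F(\sigma)-a-\sigma b|\le\tfrac12(\sigma^2-2\sigma v_1+y_1)+1-\mu.\tag{12}$$

Where $\mu=0$, we get $a=b=0$, and (12) holds because $|F|\le1/2$.

On an interval $Q_k$ with $\mu=1$, properness gives $s<2^{-k}\le r_k<1$. The right side of (12) is then $(\sigma-r_k)^2/2$. Since $|F''|\le1$, the inequality holds for all $\sigma\in(s,1)$ if and only if $a+b\sigma$ is the tangent to $F$ at $r_k$. The coefficients of this tangent have modulus at most $1$.

So for each $\psi\in\mathcal L$ there is exactly one admissible pair $a,b$, and $b=\psi(r_k)$ whenever $\omega_k\in\{6,7\}$.

*Step 4: the accumulator.* Take a last unknown $A$. Let $E_4=0$, $E_5=A/2$, $E_6=A+b$, $E_7=A-b$, and $E_\iota=A$ for the other instructions. Impose

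$$|A|\le3\chi,\qquad|DA-E_\iota|\le7(1-\mu_\iota)\ \ (0\le\iota\le8),\qquad A\le2v_1-1+4(1-\mu_8).\tag{13}$$

Where $\mu_\iota=0$, the corresponding inequalities follow from the bounds. By induction, the first two conditions force $A=A_k$ on $Q_k$, and this choice satisfies them because $\omega$ is proper. The third condition then says that all checks succeed.

Thus $g_1=\psi'$ extends to a solution exactly when $\psi\in\mathcal C(\omega)$, and the extension is unique. In case (a), every unknown other than $g_1$ is either a primitive or constant on each $Q_k$. This gives the assertion on continuity. ■

## 3. Reduction to gradient constraints

### 3.1. A system on the triangle

We consider Lipschitz maps $\xi:\Delta\to\mathbb R^{n'}$ satisfying

$$\xi(0,0)=0,\qquad\nabla\xi\in V\ \text{a.e.},\qquad\xi(S_l)\subset L_l\quad(l=1,2,3).\tag{14}$$

LEMMA 3.1 *For every profile system there are a rational polytope $V$, rational linear subspaces $L_1,L_2,L_3$ with $L_1\subset L_3$, and a linear map $g\mapsto\xi[g]$ which sends the solutions of the system bijectively onto the solutions of* (14). *The functions $Ig_i(\sigma)$ and $Ig_i((\sigma+s)/2)$ are among the components of $\xi[g]$. In particular, a solution of* (14) *is determined by its values on $S_2$.*

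*Proof.* Whenever $\sigma^2g_i(s)$ occurs in the system, we add $Ig_i$ to the unknowns. For each $i$ put $G=Ig_i$ and $H=IG$, and define seven components, with the upper index $i$ suppressed:

$$\begin{gathered}\xi_1=G(\sigma),\qquad\xi_2=G(s),\qquad\xi_3=G\big(\tfrac{\sigma+s}2\big),\qquad\xi_4=H(\sigma),\\ \xi_5=H(s),\qquad\xi_6=sG(\sigma),\qquad\xi_7=\sigma G(s).\end{gathered}\tag{15}$$

They vanish at the origin and satisfy

$$\begin{gathered}\partial_s\xi_1=\partial_\sigma\xi_2=\partial_s\xi_4=\partial_\sigma\xi_5=0,\qquad\partial_\sigma\xi_3=\partial_s\xi_3,\\ \partial_s\xi_6=\partial_\sigma\xi_4,\qquad\partial_\sigma\xi_7=\partial_s\xi_5,\end{gathered}\tag{16}$$

$$\begin{gathered}\xi_1=\xi_2=\xi_3,\quad\xi_4=\xi_5,\quad\xi_6=\xi_7\quad\text{on }S_2,\\ \xi_6=0\ \text{ on }S_1,\qquad\xi_7=\xi_2\ \text{ on }S_1\cup S_3.\end{gathered}\tag{17}$$

Conversely, let Lipschitz functions vanishing at the origin satisfy (16) and (17). Then $\xi_1,\dots,\xi_5$ have the form (15) for some Lipschitz functions $G,H$ vanishing at $0$. Integration from $S_1$ gives $\xi_6=sH'(\sigma)$ for a.e. $\sigma$. Integration from $S_2$ then gives, for a.e. $s$,

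$$\xi_7=sH'(s)+(\sigma-s)H'(s)=\sigma H'(s).$$

The condition on $S_3$ yields $H'=G$. So (15) holds with $g_i=G'$.

The remaining conditions now become linear.

- A relation $g_i=Ig_j$ is $\partial_\sigma\xi_1^i=\partial_\sigma\xi_4^j$.
- A relation $g_i=Dg_j$ is equivalent to $Ig_i(\sigma)=2Ig_j(\sigma/2)$, that is, to $\xi_1^i=2\xi_3^j$ on $S_1$.
- If $\sigma^2g_i(s)$ occurs and $g_j=Ig_i$, add a component $\xi_8^i$ with $\partial_\sigma\xi_8^i=2\partial_s\xi_7^j$ and with $\xi_8^i=\xi_2^i$ on $S_1\cup S_3$. Integration from $S_3$ shows that the unique solution is $\xi_8^i=\sigma^2Ig_i(s)$.
- The four quantities in Definition 2.1 (iii) are $\partial_\sigma\xi_1^i$, $\partial_s\xi_2^i$, $\partial_s\xi_7^i$ and $\partial_s\xi_8^i$. Each condition of type (iii) is thus an affine inequality for $\nabla\xi$.

All entries of $\nabla\xi[g]$ are bounded by $2M$, and we add these bounds. The gradient conditions define $V$, and the conditions on $S_l$ define $L_l$. Every condition on $S_3$ was also imposed on $S_1$, so $L_1\subset L_3$. ■

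### 3.2. Folding the cube onto the triangle

On $\Omega=[-1,1]^m$ define

$$d_*(t)=\min\{d(t),(1-t_1)/3\},\qquad\pi=(\sigma,s)=\big(\tfrac12d+\tfrac32d_*,\ \tfrac32(d-d_*)\big).\tag{18}$$

We have $d/3\le d_*\le d$ and $d+3d_*\le(1+t_1)+(1-t_1)=2$. Hence $\pi(\Omega)\subset\Delta$. Moreover, $\pi=0$ on $\partial\Omega$ and $(\sigma+s)/2=d$.

LEMMA 3.2 *For every profile system and every $m\ge2$ there is a rational polytope $U\subset\mathbb R^{(n'+2)\times m}$ with $0\in\operatorname{int}U$ and the following properties.*

*Every Lipschitz map $x=(f,f_*,\zeta):\Omega\to\mathbb R\times\mathbb R\times\mathbb R^{n'}$ with $\nabla x\in U$ a.e. and $x|_{\partial\Omega}=0$ satisfies $f\le d$ and $f_*\le d_*$.*

*The maps of this kind with $f=d$ and $f_*=d_*$ are exactly the maps $(d,d_*,\xi[g]\circ\pi)$, where $g$ solves the profile system.*

*Proof. Step 1: the cells.* For $\nu\in\{\pm e_1,\dots,\pm e_m\}$ let

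$$C_\nu^*=\{d=1-\nu\cdot t,\ d_*=(1-t_1)/3\},\qquad C_\nu=\{d=d_*=1-\nu\cdot t\}\quad(\nu\ne e_1).$$

These convex polytopes cover $\Omega$, and their interiors are nonempty and disjoint. On each cell $C$ the map $\pi$ is affine, with derivative $\Pi_C$.

There are three kinds of *side cells*:

- on $C_\nu$ we have $\pi=(2d,0)\in S_1$;
- on $C^*_{e_1}$ we have $\pi=(d,d)\in S_2$;
- on $C^*_{-e_1}$ we have $\pi=(1,1+2t_1)\in S_3$.

The *main cells* are the $C_\nu^*$ with $\nu\ne\pm e_1$. Such a cell contains the triangle with vertices

$$e_1+\nu,\qquad\tfrac12(\nu-e_1),\qquad0,\tag{19}$$

and $\pi$ sends these vertices to $(0,0)$, $(1,0)$ and $(1,1)$. The sides of this triangle lying over $S_1$, $S_2$, $S_3$ belong to $C_\nu$, $C^*_{e_1}$, $C^*_{-e_1}$, respectively.

*Step 2: the polytope.* Let

$$K=\operatorname{conv}\{\pm e_1,\dots,\pm e_m\},\qquad K_*=\operatorname{conv}\{e_1,-\tfrac13e_1,\pm e_2,\dots,\pm e_m\}.$$

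The *label* $\ell_C=(\nabla d,\nabla d_*)|_C$ is $(-\nu,-\nu)$ on $C_\nu$ and $(-\nu,-e_1/3)$ on $C_\nu^*$. The labels are pairwise distinct vertices of $K\times K_*$.

For a main cell put $V_C=V\Pi_C$. For a side cell over $S_l$ put $V_C=V_l\Pi_C$, where $V_l$ is the set of $n'\times2$ matrices with columns in $L_l$ and entries bounded by $4M$. With $\varepsilon=1/(4m)$, define

$$U=\operatorname{conv}\Big([-\varepsilon,\varepsilon]^{(n'+2)\times m}\cup\bigcup_C\{\ell_C\}\times V_C\Big).\tag{20}$$

The first two rows of any element of $U$ lie in $K\times K_*$. Integration from the boundary along the coordinate directions gives $f\le d$ and $f_*\le d_*$.

The first two rows of the small cube in (20) lie in the interior of $K\times K_*$. Since $\ell_C$ is a vertex, the fibre of $U$ over $\ell_C$ is exactly $V_C$. For $f=d$ and $f_*=d_*$, the constraint $\nabla x\in U$ therefore reads

$$\nabla\zeta\in V_C\quad\text{a.e. on every cell }C.\tag{21}$$

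*Step 3: the solutions of* (21). If $\xi$ solves (14), then $\xi\circ\pi$ vanishes on $\partial\Omega$ and satisfies (21) by the chain rule. On a side cell, the rule is applied to the Lipschitz curve $\xi|_{S_l}$, which lies in $L_l$.

Conversely, let $\zeta$ vanish on $\partial\Omega$ and satisfy (21). On a cell $C$, the gradient of $\zeta$ annihilates $\ker\Pi_C$. By convexity of $C$, we have $\zeta=\xi_C\circ\pi$ on $C$ for some map $\xi_C$. On a side cell over $S_l$, any two values of $\zeta$ differ by an element of $L_l$.

Let $C$ be a main cell. Restriction to the triangle (19) shows that $\xi_C$ is Lipschitz on $\Delta$, and that $\xi_C(0,0)=\zeta(e_1+\nu)=0$. Since $\Pi_C$ has rank two, $\nabla\xi_C\in V$ a.e.

The adjacent side cells give $\xi_C(S_1)\subset L_1$ and $\xi_C(S_2)\subset L_2$. They also give $\xi_C(S_3)\subset\xi_C(1,0)+L_3=L_3$, because $L_1\subset L_3$. So $\xi_C$ solves (14).

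The maps $\xi_C$ of all main cells agree on $S_2$, since each of them agrees there with $\xi_{C^*_{e_1}}$. By Lemma 3.1 they are one and the same map $\xi[g]$.

Every side cell except $C_{-e_1}$ contains a side of one of the triangles (19), so $\zeta=\xi[g]\circ\pi$ on it. Finally, $C_{-e_1}$ shares with $C_{e_2}$ the segment from $e_2-e_1$ to $\frac12(e_2-e_1)$, which $\pi$ maps onto $S_1$. Hence $\zeta=\xi[g]\circ\pi$ on all of $\Omega$. ■

From now on we number the components so that the maps of Lemma 3.2 with $f=d$, $f_*=d_*$ have

$$x_1=(Ig_1)\circ d,\qquad x_2=d,\qquad x_3=d_*,\qquad x_4=(Ig_2)\circ d.\tag{22}$$

## 4. Universality theorems

### 4.1. One polytope and one state constraint

THEOREM 4.1 *There is an integer $n$ and, for every $m\ge2$, a rational polytope $U\subset\mathbb R^{n\times m}$ with $0\in\operatorname{int}U$ having the following property. For every nonempty closed convex set $\mathcal C\subset\mathcal L$ there is $\theta\in(0,1/2)$ such that the standard problem*

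$$-\int_\Omega(x_2+x_3+x_4)\,dt\to\text{Min!},\qquad\nabla x\in U,\quad x|_{\partial\Omega}=0,\quad x_4\le\theta\tag{23}$$

*realizes $\mathcal C$. In particular, for every $\psi\in\mathcal L$ there is $\theta$ such that* (23) *has exactly one minimizer, and its first component is $\psi\circ d$.*

*Proof.* Apply Lemma 3.2 to the system of Lemma 2.4 (b). Intersect the resulting polytope with $\{|u_{4j}|\le1,\ 1\le j\le m\}$ and call the intersection $U$. The origin remains an interior point. The maps (22) still have their gradients in $U$, because $0\le g_2\le1$.

Given $\mathcal C$, choose $\omega$ by Lemma 2.2 and $\theta$ by Lemma 2.4 (b). Every feasible state satisfies

$$x_2\le d,\qquad x_3\le d_*,\qquad x_4\le\min\{d,\theta\}.$$

By Lemma 3.2 and (22), the feasible states with equality in all three places correspond exactly to the solutions $g$ with $g_2=1_{(0,\theta)}$. Such solutions exist because $\mathcal C\ne\emptyset$. These states are therefore precisely the minimizers, and Lemma 2.4 (b) completes the proof. ■

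Every nonempty metrizable compact convex subset of a locally convex space embeds affinely in $[-1,1]^{\mathbb N}$. That cube embeds affinely in $\mathcal L$ by prescribing constant slopes on the intervals $Q_k$. Hence every such set is affinely homeomorphic to the solution set of (23) for some $\theta$.

### 4.2. Rational problems

THEOREM 4.2 *Let $m\ge2$, and let $\mathcal C\subset\mathcal L$ be nonempty, closed and convex. Then $\mathcal C$ is realized by a rational standard problem without state constraints if and only if $\mathcal C$ is effective.*

*In that case one can take $c=-e_2-e_3$, and $U$ can be computed from an algorithm listing the tests.*

*Proof.* Let $\mathcal C$ be effective. Apply Lemmas 2.2, 2.4 (a) and 3.2. For $c=-e_2-e_3$ the minimizers are the feasible states with $x_2=d$ and $x_3=d_*$, so $\mathcal C$ is realized. Each construction in Sections 2 and 3 is algorithmic.

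Conversely, let a rational standard problem with $X=\mathbb R^n$ realize $\mathcal C$. Let $Z_k$ be the set of feasible states which are affine on the simplices of the standard triangulation of mesh $k^{-2}$. In terms of nodal values, $Z_k$ is a rational polytope.

We first approximate a feasible state $x$ by elements of $Z_k$. Extend $x$ by zero. For $0<\rho<1$, mollify $(1-\rho)^2x(\cdot/(1-\rho))$ at scale $\rho/2$. The result is smooth, vanishes on $\partial\Omega$, and is uniformly $O(\rho)$-close to $x$. Its gradient lies in $(1-\rho)U$, and its second derivatives are $O(1/\rho)$.

Interpolation changes the gradient by $O(k^{-2}/\rho)$. Since $0\in\operatorname{int}U$, the interpolant is feasible if $\rho=R_0/k$ with a sufficiently large constant $R_0$. For $k\le R_0$ we use the zero state instead. Hence there is an integer $R$ such that, for every feasible $x$ and every $k$, some $y\in Z_k$ satisfies

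$$\|x-y\|_{C^0}\le R/k,\qquad|J(x)-J(y)|\le R/k.\tag{24}$$

Put $Z_k'=\{y\in Z_k:J(y)\le\min_{Z_k}J+R/k\}$. By (24), every minimizer lies within $R/k$ of $Z'_k$. Also, every uniform limit point of a sequence $y_k\in Z_k'$ is a minimizer.

Apply $\Lambda_h$ to the function $s\mapsto x_1((1-s)e_1)$. This gives a rational linear combination $\tilde\Lambda_h(x)$ of finitely many point values of $x_1$. Let $N_h$ be the sum of the moduli of its coefficients. The rationals

$$\max_{Z_k'}\tilde\Lambda_h+N_hR/k$$

can be computed by linear programming. They are upper bounds for $\max_{\mathcal C}\Lambda_h$, and they converge to it by compactness. By Lemma 2.1, $\mathcal C$ is effective. ■

The mollification above also preserves a convex state constraint containing $0$. It thus shows directly that $\inf(\mathrm P)_{\mathcal B^k}=\min(\mathrm P)$ for every standard problem and every $k$.

## 5. The class-qualified problems

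We need one irregular computable function. Divide the binary digits of $s\in(0,1)$ into consecutive blocks of lengths $2,3,4,\dots$. Let $E$ be the set of those $s$ for which the number of all-zero blocks is finite and odd. Put

$$\psi_*(s)=|E\cap[0,s]|.$$

With respect to Lebesgue measure the blocks are independent, and the $k$-th block is zero with probability $2^{-k-1}$. Given any finite number of initial blocks, the events "no further zero block" and "exactly one further zero block" both have positive probability. So $E$ and its complement both meet every interval in positive measure. The first $k$ blocks determine $E$ up to measure $2^{-k-1}$, so $\psi_*$ is computable.

### 5.1. Non-attainment under strict feasibility

THEOREM 5.1 *Let $m\ge2$. For rational standard problems without state constraints the following statements hold.*

*(a) There is a problem with exactly one minimizer, such that no representative of its gradient has a point of continuity. For this problem, $(\mathrm P)_{\mathcal B^1}$ has no solution.*

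*(b) No algorithm decides from $U$ and $c$ whether $(\mathrm P)_{\mathcal B^1}$ has a solution, even if* (P) *is known to have exactly one minimizer.*

*(c) There is a problem none of whose minimizers is computable.*

*Proof.* (a) The set $\{\psi_*\}$ is effective by Lemma 2.1. Realize it by Theorem 4.2. The unique minimizer satisfies $\nabla x_1=1_E(d)\nabla d$. In every open subset of $\Omega$, the function $|\nabla x_1|$ takes each of the values $0$ and $1$ on a set of positive measure. No representative has a point of continuity, so none is of first class. Since the infima coincide, $(\mathrm P)_{\mathcal B^1}$ has no solution.

(b) Given a Turing machine, put $\psi=2^{-k}\psi_*$ if it halts at step $k$, and $\psi=0$ if it never halts. Running the machine for $k$ steps either determines $\psi$ or shows that $|\psi'|\le2^{-k}$. Thus $\psi$ is computable, uniformly in the machine. By Lemma 2.1 and Theorem 4.2 we can compute a problem realizing $\{\psi\}$.

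If the machine halts, then $(\mathrm P)_{\mathcal B^1}$ has no solution, as in (a).

If it never halts, then all $g_i$ are continuous on every $Q_k$, by Lemma 2.4 (a). On each cell, each of the functions $\sigma$, $s$, $d$ in (18) is either constant or takes values in $\{0\}\cup\{2^{-k}:k\ge0\}$ only on a closed null set. By the formulas for $\xi[g]$, the gradient of the minimizer is continuous on an open set of full measure. It therefore has a representative of first class.

An algorithm as in (b) would thus solve the halting problem.

(c) Take disjoint recursively enumerable sets $N_+,N_-$ of positive integers which no decidable set separates. The tests $(\mp\frac121_{Q_k},-2^{-k-2})$, $k\in N_\pm$, define a nonempty effective set. It consists of the $\psi\in\mathcal L$ with $\psi'=\pm1$ a.e. on $Q_k$ for $k\in N_\pm$. Realize this set by Theorem 4.2.

From a computable minimizer we could compute the mean of $\psi'$ over $Q_k$ to within $1/2$. The sign of the result would separate $N_+$ from $N_-$. ■

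### 5.2. Comparison of minimal values without strict feasibility

THEOREM 5.2 *Let $\Omega=\Delta$ and $\Gamma=\{(0,0)\}$. There are rational polytopes $U\subset\mathbb R^{n\times2}$ and $X\subset\mathbb R^n$ with the following property. For any real numbers $\kappa_0\ge\kappa_1\ge\kappa_2$ there is a load $c$ such that*

$$\min(\mathrm P)_{\mathcal B^0}=\kappa_0,\qquad\min(\mathrm P)_{\mathcal B^1}=\kappa_1,\qquad\min(\mathrm P)_{\mathcal B^2}=\min(\mathrm P)=\kappa_2.$$

*Proof.* The segment from $0$ to $\psi_*$ is effective by Lemma 2.1. Lemmas 2.2 and 2.4 (a) give a profile system whose solution set is a segment $[g',g'']$, with $g'_1=0$ and $g''_1=1_E$.

We make this system homogeneous. Add an unknown $g_0$ with $g_0(\sigma)=g_0(s)$ and $0\le g_0\le1$, so that $g_0$ is constant. In all the old conditions, including the bounds, replace each constant term $\alpha$ by $\alpha g_0(s)$.

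If $g_0=0$, the bounds force $g=0$. If $g_0>0$, the new conditions say that $g/g_0$ solves the old system. The new solution set is therefore

$$\{\lambda'(1,g')+\lambda''(1,g''):\ \lambda',\lambda''\ge0,\ \lambda'+\lambda''\le1\}.\tag{25}$$

Apply Lemma 3.1 to the new system. Put $x=(\tau,\xi)$ with $\tau\in\mathbb R^2$, and let $U=\{\mathrm{Id}\}\times V$. The boundary condition forces $\tau=(\sigma,s)$.

Define $\beta_1=\tau_2$, $\beta_2=\tau_1-\tau_2$ and $\beta_3=1-\tau_1$. For each $l$, choose finitely many rational linear forms $\varphi$ whose common kernel is $L_l$, and impose the state constraints

$$|\varphi(\xi)|\le R\,\beta_l(\tau).\tag{26}$$

They imply $\xi(S_l)\subset L_l$. Conversely, the solutions of (14) are uniformly Lipschitz, and each point of $\Delta$ lies within distance $\beta_l$ of $S_l$. So all of them satisfy (26) if the integer $R$ is large. Let $X$ be given by (26) and a sufficiently large box. The feasible states of (P) are then parametrized by the triangle (25).

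The gradient of a feasible state has the entries $\lambda''1_E(\sigma)$ and $(\lambda'+\lambda'')1_{(0,1/2)}(\sigma)$. Moreover, $g'$ is continuous on every $Q_k$. Hence the gradient has a representative of first class exactly when $\lambda''=0$. It has a continuous representative exactly when $\lambda'=\lambda''=0$.

Three components of $x$ are $\sigma$, $(\lambda'+\lambda'')\sigma$ and $\lambda''\psi_*(\sigma)$. Their integrals over $\Delta$ are

$$\tfrac13,\qquad\tfrac13(\lambda'+\lambda''),\qquad\lambda''\int_0^1\sigma\psi_*(\sigma)\,d\sigma,$$

and the last integral is positive. These three functions span all affine functions of $(\lambda',\lambda'')$. We can therefore choose $c$ so that

$$J=\kappa_0+\lambda'(\kappa_1-\kappa_0)+\lambda''(\kappa_2-\kappa_0).$$

The minima over the vertex $\lambda'=\lambda''=0$, the edge $\lambda''=0$ and the whole triangle are $\kappa_0$, $\kappa_1$ and $\kappa_2$. ■

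## References

BALAS, E. (1985) Disjunctive programming and a hierarchy of relaxations for discrete optimization problems. *SIAM J. Algebraic Discrete Methods*, **6**, 466–486.

COOPER, J.W., KRÁL', D. and MARTINS, T.L. (2018) Finitely forcible graph limits are universal. *Adv. Math.*, **340**, 819–854.

DE LOERA, J.A. and ONN, S. (2006) All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.*, **17**, 806–821.

GRATWICK, R. and PREISS, D. (2011) A one-dimensional variational problem with continuous Lagrangian and singular minimizer. *Arch. Ration. Mech. Anal.*, **202**, 177–211.

HOCHMAN, M. (2009) On the dynamics and recursive properties of multidimensional symbolic systems. *Invent. Math.*, **176**, 131–167.

KLÖTZLER, R. (1995) Optimal transportation flows. *Z. Anal. Anwend.*, **14**, 391–401.

KOIRAN, P., COSNARD, M. and GARZON, M. (1994) Computability with low-dimensional dynamical systems. *Theoret. Comput. Sci.*, **132**, 113–128.

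MINSKY, M.L. (1967) *Computation: Finite and Infinite Machines.* Prentice-Hall, Englewood Cliffs.

MÜLLER, S. and ŠVERÁK, V. (2003) Convex integration for Lipschitz mappings and counterexamples to regularity. *Ann. of Math.*, **157**, 715–742.

PICKENHAIN, S. (2002) Duality theory for state-constrained control problems governed by a first order PDE system. *Control and Cybernetics*, **31** (3).

PICKENHAIN, S. and WAGNER, M. (1999) Critical points in relaxed deposit problems. In: Proceedings of the conference *Calculus of Variations and Related Topics*, Haifa 1998.

PICKENHAIN, S. and WAGNER, M. (2001) Minimizing sequences in class-qualified deposit problems. *Preprint Reihe Mathematik, BTU Cottbus*, **M-07**.

*Universal linear images of entropy and rank cones* (2026) Preprint, arXiv:2612.24922.
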